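# SD-BROS: Learned Sketch Designs and the Query Complexity of Sketched Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Sketched methods for stochastic bilevel optimization (SBO) see lower-level derivatives through subspaces that are $\omega$ times smaller than the ambient space. The best known guarantee, proved for OPR-BROS, is $O(\omega^2\varepsilon^{-2})$ queries to reach $\mathbb E\|\nabla\Phi\|^2\le\varepsilon$, and it does not improve when the sketches use history. We introduce SD-BROS, a single-loop minibatch method with stratified input sketches and learned output sketches. Under the same regularity and oracle assumptions, it needs $O(ab\,\varepsilon^{-2})$ queries plus a dimension-dependent term of order $\varepsilon^{-1}$. Here $a,b\le\omega$ measure the spectral spread of the noise and of the auxiliary solution. Both are constants when these spectra decay quickly, and then $\omega$ disappears from the leading term. For all $b\le a$ we prove a matching $\Omega(ab\,\varepsilon^{-2})$ lower bound against randomized algorithms. We also prove that sketches chosen without history need $\Omega(a\omega\,\varepsilon^{-2})$ queries when $a\ge8$, even if $b=1$.

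## 1 Introduction

Data reweighting, hyperparameter tuning and meta-learning all select a configuration $x$ by the quality of a model $Y$ trained under it. For a model with $L$ matrix layers, put $\mathcal Y=\prod_{\ell=1}^L\mathbb R^{m_\ell\times n_\ell}$. The SBO problem is

$$\min_{x\in\mathbb R^{d_x}}\Phi(x):=f(x,Y^\star(x)),\qquad Y^\star(x):=\arg\min_{Y\in\mathcal Y}g(x,Y),\tag{1}$$

where $f=\mathbb E_\xi\ell_f$, $g=\mathbb E_\zeta\ell_g$, and $g(x,\cdot)$ is strongly convex.

**Hypergradients and sketched queries.** Write $\mathscr H=\nabla^2_{YY}g$ and $\mathscr J=\nabla^2_{xY}g$. With derivatives taken at $(x,Y^\star(x))$,

$$\nabla\Phi(x)=\nabla_xf-\mathscr J[Z^\star(x)],\qquad Z^\star(x):=\mathscr H^{-1}[\nabla_Yf].$$

Fix widths $4\le r_\ell\le m_\ell$ and let $\omega:=\max_\ell\lceil m_\ell/r_\ell\rceil$. A *query* specifies a point $(x,Y)$, five blockwise factors with at most $r_\ell$ columns in layer $\ell$, and coordinate inputs $V_i,V_j$. For a fresh sample it returns

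$$P_g^\top\nabla_Y\ell_g,\quad P_u^\top\nabla_Y\ell_f,\quad\nabla_x\ell_f,\quad P_o^\top\nabla^2_{YY}\ell_g[P_iV_i],\quad\nabla^2_{xY}\ell_g[P_jV_j].\tag{2}$$

We count the queries needed for $\mathbb E\|\nabla\Phi(\hat x)\|^2\le\varepsilon$.

**OPR-BROS as the starting point.** Without sketches, MA-SOBA needs $O(\varepsilon^{-2})$ samples (Chen et al., 2024). BROS uses a shared random projection with a bias correction and has stated complexity $O(\omega^8\varepsilon^{-2})$ (Zhang et al., 2026). OPR-BROS (Anonymous, 2026) makes one query (2) per iteration. It draws the input and output factors independently and mixes a learned principal basis with a random complement. Its Theorem 3.1 gives $O(\omega_{\rm OPR}^2\varepsilon^{-2})$ iterations, where $\omega_{\rm OPR}$ bounds the second moments of the unbiased lifts $Q=PP^\top$.

**Limitations of this guarantee.**

**L1. History does not lower the bound.** A lift of rank $r$ has $\|Q\|_F^2\ge(\operatorname{tr}Q)^2/r$. Hence $\omega_{\rm OPR}\ge\max_\ell m_\ell/r_\ell$, whatever basis is learned. Lemma B.12 of that paper keeps the realized sketch risks but derives no better complexity from them.

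**L2. The exponent of $\omega$ is unsettled.** We know of no lower bound for the oracle (2) that grows with $\omega$.

**L3. History is not known to be necessary.** Fresh sketches with a better decoder could conceivably do as well.

**Key contributions.**

**C1. Effective ratios replace $\omega$.** Theorem 3.1 gives the leading term $ab\,\varepsilon^{-2}$. It needs only second moments, with no eigengap, warm start or knowledge of the relevant subspaces. This answers **L1**.

**C2. The new leading term is optimal.** Theorem 3.2(i) matches it for all $1\le b\le a\le\omega$. The case $a=b=\omega$ shows that $\omega^2$ cannot be improved uniformly over all problems. This answers **L2**.

**C3. History saves a factor of at least order $\omega$.** Theorem 3.2(ii) applies to every method with pre-drawn sketches, whatever its decoder. This answers **L3**.

| Result | Queries |
|---|---|
| BROS | $O(\omega^8\varepsilon^{-2})$ |
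| OPR-BROS | $O(\omega^2\varepsilon^{-2})$ |
| SD-BROS (Corollary 3.1) | $O(\min\{ab\varepsilon^{-2}+\Gamma\varepsilon^{-1},\ \omega b\varepsilon^{-2}+\omega^2\varepsilon^{-1}\})$ |
| Every algorithm, $b\le a$ | $\Omega(ab\varepsilon^{-2})$ |
| History-free sketches, $a\ge8$, $b=1$ | $\Omega(a\omega\varepsilon^{-2})$ |

Here $\Gamma$ does not depend on $\varepsilon$. Appendix A discusses earlier work and credits the tools we borrow.

**Notation.** Products of block variables are taken layer by layer. Norms of block variables are product Frobenius norms, $\|\cdot\|_*$ is the nuclear norm, and $\|V\|_A^2=\langle A,VV^\top\rangle$. We put $\bar m=\sum_\ell m_\ell$. The expectation $\mathbb E_t$ conditions on everything before round $t$.

## 2 SD-BROS: Stratified Inputs and Learned Designs

We first explain why a principal basis is not enough, and then construct the two sides of the sketch.

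### 2.1 The Bottleneck of Principal–Random Factors

For one layer, equation (5) of Anonymous (2026) gives $\mathbb E\|(Q-I)V\|^2\ge(m/r-1)\|R_hV\|^2$, where $R_h$ projects off a history basis of rank less than $r$. Suppose the noise is spread evenly over $2r$ directions of $\mathbb R^m$. Half of it then escapes every such basis, and its variance is amplified by order $m/r$. Sampling among those $2r$ directions would cost only a constant factor. We therefore learn a sampling distribution over directions.

### 2.2 Output Designs and Input Strata

A *design* is an element of

$$\mathcal D:=\{A=(A_\ell):\ I\preceq A_\ell\preceq\omega I,\ \operatorname{tr}A_\ell^{-1}\le2r_\ell\}.$$

This set is convex and compact, contains $\omega I$, and has diameter at most $\omega\sqrt{\bar m}$.

To draw a lift from $A$, write $A_\ell=\sum_i\lambda_iu_iu_i^\top$. Lay half-open intervals of lengths $1/(10\lambda_i)$ end to end, and keep those that meet a uniformly shifted copy of $\mathbb Z$. Put $Q_\ell=\sum_{i\text{ kept}}10\lambda_iu_iu_i^\top$. Then

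$$\mathbb EQ=I,\qquad\mathbb EQ^2=10A,\qquad\operatorname{rank}Q_\ell\le\lceil r_\ell/5\rceil.\tag{3}$$

On the input side, write $Z=\sum_{p=1}^\omega Z_{(p)}$. In layer $\ell$, the stratum $Z_{(p)}$ holds the singular triplets numbered $(p-1)r_\ell+1,\dots,pr_\ell$ in decreasing order. Each stratum is a valid input in (2). Put $\Lambda(Z):=\sum_p\|Z_{(p)}\|$. The vector of singular values is $1$-Lipschitz in Frobenius norm (Mirsky, 1960), so Cauchy–Schwarz gives

$$|\Lambda(Z)-\Lambda(Z')|\le\sqrt\omega\,\|Z-Z'\|.\tag{4}$$

### 2.3 The Estimator and the Recursion

The following procedure estimates $\mu=\sum_p\pi_p\mathbb EX_p$. Its inputs are a design $A$, a batch size $B$, at most $\omega$ positive weights $\pi_p$ summing to one, and sketched access to samples of $X_p\in\mathcal Y$.

**Procedure Est.** For each $p$, put $B_p=\lceil B\pi_p\rceil$ and perform two steps.

1. *Center.* Split the rows of each layer into $\omega$ groups of size at most $r_\ell$. Observe each group, in all layers at once, on $\lceil B_p/\omega\rceil$ fresh samples, and assemble the averages. Do this three times. Let $c_p$ be a member of a closest pair among the three results.
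2. *Sketch.* Repeat $B_p$ times: independently draw $X_p$, two lifts $Q,Q'$ from $A$, and standard Gaussian matrices $G_\ell\in\mathbb R^{m_\ell\times2}$. Put $R=X_p-c_p$ and $\gamma=\exp(-\|G^\top R\|^2/(2B))$.

With $\operatorname{avg}_p$ the average over these repetitions and $\operatorname{sym}$ the symmetric part, return

$$\hat\mu=\sum_p\pi_p\big(c_p+\operatorname{avg}_p\gamma QR\big),\qquad\widehat M=\sum_p\pi_p\operatorname{avg}_p\gamma\operatorname{sym}\big(QR(Q'R)^\top\big).$$

Each repetition is one query, because $2\lceil r_\ell/5\rceil+2\le r_\ell$. The weight $\gamma$ damps rare large samples, which lets us avoid fourth-moment assumptions.

**Algorithm 1 (SD-BROS).** Start from fixed $(x^0,Y^0,Z^0)$ and three designs $A_g^0=A_u^0=A_o^0=\omega I$. The constants $\sigma$ are the noise bounds of Assumption 3.2. For $t=0,\dots,T-1$, make all queries at $(x^t,Y^t)$:

1. Run Est with a single weight on $\nabla_Y\ell_g/\sigma_g$ using $A_g^t$, and on $\nabla_Y\ell_f/\sigma_y$ using $A_u^t$. Undo the scalings to obtain $\widehat V$ and $\widehat U_y$.
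2. For the nonzero strata of $Z^t$, put $\pi_p=\|Z^t_{(p)}\|/\Lambda(Z^t)$ and $X_p=\nabla^2_{YY}\ell_g[Z^t_{(p)}]/(\sigma_H\|Z^t_{(p)}\|)$. Run Est using $A_o^t$ and put $\widehat H=\sigma_H\Lambda(Z^t)\hat\mu$.
3. Average $B_p$ samples of $\nabla^2_{xY}\ell_g[Z^t_{(p)}]$ and sum over $p$ to obtain $\widehat J$. Average $B$ samples of $\nabla_x\ell_f$ to obtain $\widehat U_x$.
4. With $\widehat S=\widehat H-\widehat U_y$ and $\widehat W=\widehat U_x-\widehat J$, set
$$Y^{t+1}=Y^t-\beta\widehat V,\qquad Z^{t+1}=Z^t-\beta\widehat S,\qquad x^{t+1}=x^t-\alpha\widehat W.$$
5. For $q\in\{g,u,o\}$, set $A_q^{t+1}=\operatorname{Proj}_{\mathcal D}(A_q^t-\omega^{-2}\widehat M_q^t)$, where $\widehat M_q^t$ is the second output of Est on branch $q$.

If $Z^t=0$, take $\widehat H$, $\widehat J$ and $\widehat M_o^t$ to be zero. The output $\hat x$ is uniform on $x^0,\dots,x^{T-1}$.

## 3 Convergence Analysis

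We state the assumptions, three interface lemmas, and then the upper and lower bounds.

### 3.1 Assumptions

**Assumption 3.1 (Regularity).** The functions $f,g$ are $C^2$, and $g(x,\cdot)$ is $\mu_g$-strongly convex. The maps $\nabla f,\nabla g,\nabla^2g$ are Lipschitz with constants $L_{f,1},L_{g,1},L_{g,2}$. Moreover $\|\nabla_Yf(x,Y^\star(x))\|\le L_{f,0}$ and $\Phi^\star:=\inf\Phi>-\infty$.

It follows that $\|Z^\star(x)\|\le B_z:=L_{f,0}/\mu_g$.

**Assumption 3.2 (Oracles).** At every point the sample derivatives in (2) are unbiased. Before sketching, $\nabla_Y\ell_g,\nabla_Y\ell_f,\nabla_x\ell_f$ have variances at most $\sigma_g^2,\sigma_y^2,\sigma_x^2$. For $\|W\|=1$, the products $\nabla^2_{YY}\ell_g[W]$ and $\nabla^2_{xY}\ell_g[W]$ have variances at most $\sigma_H^2$ and $\sigma_J^2$. All five bounds are positive.

These are the regularity and oracle conditions of OPR-BROS. The next definition adds no restriction.

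**Definition 3.1 (Effective ratios).** On the branches $g,u,o$, let $\Xi$ be the centered version of $\nabla_Y\ell_g/\sigma_g$, $\nabla_Y\ell_f/\sigma_y$ and $\nabla^2_{YY}\ell_g[W]/\sigma_H$, respectively. A pair $(a,\rho)$ with $a\ge1$ is *admissible* if each branch has a $\rho$-Lipschitz map $(x,Y)\mapsto A^\star(x,Y)\in\mathcal D$ such that

$$\mathbb E\|\Xi\|^2_{A^\star(x,Y)}\le a\quad\text{at every }(x,Y)\text{ and for every unit }W.$$

The *input ratio* is $b:=\max\{1,\sup_x\Lambda(Z^\star(x))^2/B_z^2\}$.

The pair $(\omega,0)$ is always admissible, and $b\le\omega$ by (4). Allowing $\rho>0$ lets the noisy directions rotate as the iterates move.

### 3.2 Stochastic Directions and State Tracking

**Lemma 3.1 (Estimator interface).** *Suppose every $X_p$ has variance at most $1$ and $B\ge\omega^2$. Then Est makes at most $11B$ queries. With $\mathsf r:=1+\mathbb E\langle A,\widehat M\rangle$,*

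$$1\le\mathsf r\le18\omega,\qquad\mathbb E\|\hat\mu-\mu\|^2\le\frac{300\,\mathsf r}B,\qquad\mathbb E\|\widehat M\|^2\le2000\,\omega^2.$$

*If $A'\in\mathcal D$ satisfies $\mathbb E\|X_p-\mathbb EX_p\|_{A'}^2\le a$ for all $p$, then $\mathbb E\langle A',\widehat M\rangle\le a+16\omega^3/B$.*

Put $\mathsf r_t^q=1+\mathbb E_t\langle A_q^t,\widehat M_q^t\rangle$ and $\mathsf s_t=\|(x^{t+1},Y^{t+1})-(x^t,Y^t)\|$.

**Lemma 3.2 (Design tracking).** *For $B\ge\omega^2$, any admissible $(a,\rho)$, each branch $q$ and an absolute constant $C$,*

$$\frac1T\sum_{t<T}\mathbb E\mathsf r_t^q\le C\Big(a+\frac{\omega^3}B+\frac{\omega^4\bar m}T+\frac{\rho\,\omega^3\sqrt{\bar m}}T\sum_{t<T}\mathbb E\mathsf s_t\Big).$$

Define $\mathsf p_t=\|\nabla\Phi(x^t)\|^2$, $\mathsf y_t=\|Y^t-Y^\star(x^t)\|^2$ and $\mathsf z_t=\|Z^t-Z^\star(x^t)\|^2$. The exact directions at $(x^t,Y^t)$ are $D_y=\nabla_Yg$, $D_z=\mathscr H[Z^t]-\nabla_Yf$ and $D_x=\nabla_xf-\mathscr J[Z^t]$. Let

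$$\delta_t=\|\widehat V-D_y\|^2+\|\widehat S-D_z\|^2+\|\widehat W-D_x\|^2.$$

**Lemma 3.3 (State tracking).** *Let $\beta=1/L_{g,1}$. There are $\alpha,C>0$, depending only on the constants of Assumption 3.1, such that on every sample path*

$$\sum_{t<T}(\mathsf p_t+\mathsf z_t+\mathsf s_t^2)\le C\Big(\Phi(x^0)-\Phi^\star+\mathsf y_0+\mathsf z_0+\sum_{t<T}\delta_t\Big).$$

### 3.3 Main Convergence Guarantee

**Theorem 3.1 (Stationarity of SD-BROS).** *Under Assumptions 3.1 and 3.2, run Algorithm 1 with the stepsizes of Lemma 3.3. Put $\tau_0=\sigma_x^2+b\sigma_J^2$ and $\tau_1=\sigma_g^2+\sigma_y^2+b\sigma_H^2$. There are $C_0,C_1\ge1$, depending only on the constants of Assumption 3.1 and the initial errors, with the following property. If $B\ge C_0\omega^2(1+\sigma_H^2+\sigma_J^2)$, the algorithm makes at most $36BT$ queries, and for every admissible $(a,\rho)$,*

$$\mathbb E\|\nabla\Phi(\hat x)\|^2\le C_1\Big(\frac1T+\frac{\tau_0+\tau_1\min\{\omega,\ a+\Delta\}}B\Big),\qquad\Delta:=\frac{\omega^4\bar m}T+\frac{\omega^3+\tau_1\rho^2\omega^6\bar m}B.\tag{5}$$

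*Proof sketch.* Lemma 3.1 bounds the direction errors by the risks $\mathsf r_t^q$, and Lemma 3.2 brings their average down to order $a$. The remaining errors involve the tracking error and the movement of the iterates. Lemma 3.3 absorbs both. Appendix B gives the complete proof.

**Corollary 3.1 (Query complexity).** *Treat the noise bounds as constants and put $\Gamma=b\,\omega^4\bar m(1+\omega^2\rho^2)$. For $\varepsilon\le1$, suitable $B,T$ give $\mathbb E\|\nabla\Phi(\hat x)\|^2\le\varepsilon$ with*

$$O\Big(\min\Big\{\frac{ab}{\varepsilon^2}+\frac\Gamma\varepsilon,\ \ \frac{\omega b}{\varepsilon^2}+\frac{\omega^2}\varepsilon\Big\}\Big)\text{ queries.}$$

The second bound is at most of order $\omega^2\varepsilon^{-2}$, so the corollary is never weaker than the OPR-BROS guarantee. The quantities $a,b,\rho$ are used only to choose $B$.

**Rank dependence.** The effective ratios can be bounded through spectra.

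**Proposition 3.1.** *Let $L=1$. If the three normalized noises satisfy $\mathbb E[\Xi\Xi^\top]\preceq\Sigma$ everywhere, for a fixed $\Sigma$ of trace one, then $\big(1+(\operatorname{tr}\Sigma^{1/2})^2/r,\ 0\big)$ is admissible. In all cases, $b\le2+2\sup_x\|Z^\star(x)\|_*^2/(rB_z^2)$.*

For example, suppose the eigenvalues of $\Sigma$ and of $Z^\star Z^{\star\top}$ are uniformly $O(i^{-p})$ with $p>2$. At the constant width $r=4$, the leading term is then $O(\varepsilon^{-2})$ for every $m$. The OPR-BROS bound is of order $m^2\varepsilon^{-2}$. Also, $b=1$ whenever $n_\ell\le r_\ell$ for all $\ell$, as for a linear classifier with few classes.

### 3.4 Optimality and the Role of History

Fix integers $r\ge4$ and $\omega\ge1$. Let $\mathcal P(a,b)$ be the class of one-layer problems with $m=\omega r$ rows, any number of columns and any $d_x$, such that:

- Assumptions 3.1 and 3.2 hold with $\mu_g=1/2$, $L_{f,0}=1$, and all other constants equal to an absolute constant $C_\star$;
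- $\Phi(0)-\Phi^\star\le C_\star$ and $\|Y^\star(0)\|\le C_\star$;
- $(a,0)$ is admissible and the input ratio is at most $b$.

An algorithm is *history-free* if its random seed fixes the ranges of all its factors in advance. Its query points, coordinate inputs and output may still depend on past answers.

**Theorem 3.2 (Lower bounds).** *There are absolute constants $c,C_\star>0$ such that the following holds for all integers $1\le b\le a\le\omega$ and all $0<\varepsilon\le c/\omega$.*

*(i) Every randomized algorithm making at most $c\,ab\,\varepsilon^{-2}$ queries has $\mathbb E\|\nabla\Phi(\hat x)\|^2>\varepsilon$ on some problem in $\mathcal P(a,b)$.*

*(ii) If $a\ge8$, every history-free algorithm making at most $c\,a\omega\,\varepsilon^{-2}$ queries has $\mathbb E\|\nabla\Phi(\hat x)\|^2>\varepsilon$ on some problem in $\mathcal P(a,1)$.*

For $b\le a$ and $\varepsilon\le ca/(\omega^4m)$, the query complexity of $\mathcal P(a,b)$ is therefore $\Theta(ab\,\varepsilon^{-2})$. At such accuracies SD-BROS solves $\mathcal P(8,1)$ with $O(\varepsilon^{-2})$ queries, while history-free methods need $\Omega(\omega\varepsilon^{-2})$.

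The proof, in Appendix C, gives the algorithm the entire sample Hessian restricted to its sketch. It therefore also covers the extra probe used by BROS. It does not cover stronger oracles that evaluate one sample at several points or accept unsketched Hessian inputs.

## 4 Memory and Computational Complexity

All derivative calls keep the width $r_\ell$. The method stores a constant number of elements of $\mathcal Y$ and $O(\sum_\ell m_\ell^2)$ numbers for the designs. For square layers this is the order of the states $Y,Z$. It exceeds the $O(\sum_\ell m_\ell r_\ell)$ history storage of OPR-BROS.

In factored form, a query needs $O(\sum_\ell m_\ell r_\ell(m_\ell+n_\ell))$ additional arithmetic. Each round also takes one SVD and three eigendecompositions per layer. Because $\mathcal D$ is orthogonally invariant, projecting onto it reduces to a convex problem in the eigenvalues.

## 5 Conclusion

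History replaces the factor $\omega^2$ in sketched SBO by a product of two effective ratios. This product is optimal for $b\le a$, and pre-drawn sketches cannot attain it in general. We do not claim optimality for $b>a$, for the coefficient $\Gamma$, or in the condition number. The results are theoretical, and practical running time has not been tested.

# Appendix

## A Related Work

**Stochastic bilevel optimization.** Our three-state recursion is minibatch SOBA (Dagréou et al., 2022). Lemma 3.3 is a standard constant-step Lyapunov argument; compare Arbel and Mairal (2022) and Pan and Yang (2026). The two-sided query (2) comes from OPR-BROS.

**Low-rank estimation.** Sampling spectral directions with unequal probabilities is known to minimize variance when the spectrum is available (Wang et al., 2018; Bakong et al., 2026; Li et al., 2026). Borsos et al. (2018) learn sampling probabilities online over a fixed index set. Gonen et al. (2016) estimate second moments from partial observations.

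Est combines several known devices: systematic sampling (Madow, 1949), Neyman allocation, a control variate as in SEGA (Hanzely et al., 2018), and the median trick (Nemirovski and Yudin, 1983). The strata are the singular-value shells used by Recht et al. (2010). Lemma 3.2 applies the drifting-comparator analysis of Zinkevich (2003).

**Lower bounds.** Hard nonconvex chains are due to Carmon et al. (2020), and the smooth isolation of the next link to Arjevani et al. (2023). Chains whose stages are estimation problems also appear in Xia and Yuan (2026). Gu et al. (2026) and Pan and Yang (2026) move the next link into the lower-level objective through a bounded coupling, and we use that device. Their bounds concern unsketched first-order oracles. Chen et al. (2026) study the condition number, also without sketches. The new step here is to make each link a matrix hidden in the lower Hessian, so that the input and output losses multiply.

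## B Complete Proof of Theorem 3.1

### B.1 Proof of Lemma 3.1

**Query count.** Since $\sum_pB_p\le B+\omega$, the number of queries is at most $\sum_p(4B_p+3\omega)\le4B+4\omega+3\omega^2\le11B$.

**The centers.** Write $\mu_p=\mathbb EX_p$. The row groups are orthogonal, so each of the three independent preliminary estimates has mean squared error at most $v_p:=\omega/(B\pi_p)$. Let $e_1,e_2,e_3$ be their error norms and $e$ the median.

The two best estimates are within $2e$ of each other, and every pair contains one of them. Hence $\|c_p-\mu_p\|\le3e$. Since $e^4\le\sum_{i<k}e_i^2e_k^2$, independence gives $\mathbb E\|c_p-\mu_p\|^4\le243v_p^2$. By Minkowski's inequality, $\mathsf d:=\sum_p\pi_p\|c_p-\mu_p\|^2$ satisfies

$$(\mathbb E\mathsf d^2)^{1/2}\le16\omega^2/B\le16.\tag{6}$$

**The damping weight.** If $\varsigma_i$ are the singular values of all layers of $R$, then $\bar\gamma:=\mathbb E[\gamma\mid R]=\prod_i(1+\varsigma_i^2/B)^{-1}$. Therefore

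$$\bar\gamma\|R\|^2\le B,\qquad0\le1-\bar\gamma\le\min\{1,\|R\|^2/B\}\le\|R\|/\sqrt B.\tag{7}$$

**The outputs.** Let $\mathbb E'$ condition on the centers, and write $R_p=X_p-c_p$. Then $\sum_p\pi_p\mathbb E'\|R_p\|^2\le1+\mathsf d$. Independence of $Q,Q',G$ gives

$$M:=\mathbb E'\widehat M=\sum_p\pi_p\mathbb E'[\bar\gamma R_pR_p^\top]\succeq0,\qquad\|M\|\le\operatorname{tr}M\le1+\mathsf d.$$

Thus $1\le\mathsf r\le1+17\omega$. For $A'$ as in the lemma,

$$\langle A',M\rangle\le\sum_p\pi_p\big(\mathbb E\|X_p-\mu_p\|_{A'}^2+\|c_p-\mu_p\|_{A'}^2\big)\le a+\omega\mathsf d,$$

and (6) gives the last claim.

By (7), the conditional bias of $\hat\mu$ has norm at most $(1+\mathsf d)/\sqrt B$. For the variance, use independence of the repetitions, $\pi_p^2/B_p\le\pi_p/B$, $\gamma^2\le\gamma$ and (3). Together these give

$$\mathbb E'\|\hat\mu-\mu\|^2\le\frac{(1+\mathsf d)^2+10\langle A,M\rangle}B.$$

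Given $R$, a summand $\gamma\operatorname{sym}(QR(Q'R)^\top)$ has second moment at most $100\omega^2\bar\gamma\|R\|^4\le100\omega^2B\|R\|^2$. Hence

$$\mathbb E'\|\widehat M\|^2\le(1+\mathsf d)^2+100\omega^2(1+\mathsf d).$$

Take expectations in both displays and use $\mathbb E(1+\mathsf d)^2\le17^2$. ∎

### B.2 Proof of Lemma 3.2

Drop the branch index and put $A_t^\star=A^\star(x^t,Y^t)$, which is known before round $t$. Projection is nonexpansive, so

$$\langle A^t-A_t^\star,\widehat M^t\rangle\le\frac{\omega^2}2\big(\|A^t-A_t^\star\|^2-\|A^{t+1}-A_t^\star\|^2\big)+\frac{\|\widehat M^t\|^2}{2\omega^2}.$$

The diameter bound and the Lipschitz property give

$$\|A^{t+1}-A_{t+1}^\star\|^2\le\|A^{t+1}-A_t^\star\|^2+2\omega\sqrt{\bar m}\,\rho\,\mathsf s_t.$$

By Lemma 3.1, $\mathbb E_t\langle A_t^\star,\widehat M^t\rangle\le a+16\omega^3/B$ and $\mathbb E_t\|\widehat M^t\|^2\le2000\omega^2$. Take expectations, sum over $t$, and use $\|A^0-A_0^\star\|^2\le\omega^2\bar m$. ∎

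### B.3 Proof of Lemma 3.3

Strong convexity makes $Y^\star$ Lipschitz. Along $(x,Y^\star(x))$, the maps $\mathscr H^{-1}$, $\mathscr J$ and $\nabla_Yf$ are bounded and Lipschitz, and $\nabla_xf$ is Lipschitz. So $Z^\star$ and $\nabla\Phi$ are Lipschitz. Call the last constant $L_\Phi$.

Put $L'=L_{f,1}+L_{g,2}B_z$. Comparing derivatives at $(x^t,Y^t)$ with those at $(x^t,Y^\star(x^t))$ gives

$$\|D_z-\mathscr H[Z^t-Z^\star(x^t)]\|\le L'\sqrt{\mathsf y_t},\qquad\|D_x-\nabla\Phi(x^t)\|\le L'\sqrt{\mathsf y_t}+L_{g,1}\sqrt{\mathsf z_t}.$$

Let $k=\mu_g/L_{g,1}$ and $\mathsf w_t=\|\widehat W\|^2$. Both $I-\beta\mathscr H$ and the map $Y\mapsto Y-\beta\nabla_Yg(x^t,Y)$ are $(1-k)$-Lipschitz. The targets $Y^\star,Z^\star$ move by $O(\alpha\sqrt{\mathsf w_t})$ in one round. Apply $((1-k)u+v)^2\le(1-k)u^2+v^2/k$ to the two tracking errors, and smoothness to $\Phi$. For $\alpha\le1/(2L_\Phi)$ and a constant $C'$ independent of $\alpha$,

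$$\begin{aligned}
\mathsf y_{t+1}&\le(1-k)\mathsf y_t+C'(\delta_t+\alpha^2\mathsf w_t),\\
\mathsf z_{t+1}&\le(1-k)\mathsf z_t+C'(\mathsf y_t+\delta_t+\alpha^2\mathsf w_t),\\
\Phi(x^{t+1})&\le\Phi(x^t)-\tfrac\alpha2\mathsf p_t-\tfrac\alpha4\mathsf w_t+C'\alpha(\mathsf y_t+\mathsf z_t+\delta_t).
\end{aligned}$$

Set $k_z=(C'+1)/k$ and $k_y=(C'+1+C'k_z)/k$. Fix $\alpha$ so that also $C'(k_y+k_z)\alpha^2\le1/8$. Then $\Psi_t:=(\Phi(x^t)-\Phi^\star)/\alpha+k_y\mathsf y_t+k_z\mathsf z_t$ is nonnegative and satisfies

$$\Psi_{t+1}\le\Psi_t-\tfrac12\mathsf p_t-\tfrac18\mathsf w_t-\mathsf y_t-\mathsf z_t+C'(1+k_y+k_z)\delta_t.\tag{8}$$

Finally, $\mathsf s_t^2\le\alpha^2\mathsf w_t+2\mathsf y_t+2\beta^2\delta_t$. Summing (8) proves the lemma. ∎

### B.4 Proof of Theorem 3.1

A round makes at most $33B$ queries in Est, $2B$ for $\widehat J$ and $B$ for $\widehat U_x$. The estimate $\widehat J$ is unbiased, with variance at most

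$$\sigma_J^2\sum_p\|Z^t_{(p)}\|^2/B_p\le\sigma_J^2\Lambda(Z^t)^2/B.$$

Lemma 3.1 therefore gives

$$\mathbb E_t\delta_t\le\frac CB\Big(\sigma_x^2+\sigma_g^2\mathsf r_t^g+\sigma_y^2\mathsf r_t^u+\Lambda(Z^t)^2(\sigma_J^2+\sigma_H^2\mathsf r_t^o)\Big).$$

By (4), $\Lambda(Z^t)^2\le2bB_z^2+2\omega\mathsf z_t$. Using $\mathsf r_t^o\le18\omega$ in the term containing $\mathsf z_t$, we obtain

$$\mathbb E_t\delta_t\le\frac CB\Big(\tau_0+\sigma_g^2\mathsf r_t^g+\sigma_y^2\mathsf r_t^u+b\sigma_H^2\mathsf r_t^o+\omega^2(\sigma_H^2+\sigma_J^2)\mathsf z_t\Big).\tag{9}$$

Induction with (8) and (9) shows that all expectations below are finite. Put

$$\mathcal E=\frac1T\sum_{t<T}\mathbb E(\mathsf p_t+\mathsf z_t+\mathsf s_t^2),\qquad\bar{\mathsf r}=\max_q\frac1T\sum_{t<T}\mathbb E\mathsf r_t^q.$$

Insert (9) into Lemma 3.3. For large $C_0$, the $\mathsf z_t$ term contributes at most $\mathcal E/2$. Hence

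$$\mathcal E\le C\Big(\frac1T+\frac{\tau_0+\tau_1\bar{\mathsf r}}B\Big).$$

The bound $\bar{\mathsf r}\le18\omega$ gives the first entry of the minimum in (5). For the second, apply Lemma 3.2 with $T^{-1}\sum_t\mathbb E\mathsf s_t\le\sqrt{\mathcal E}$, and absorb the movement term by

$$\frac{C\tau_1\rho\,\omega^3\sqrt{\bar m}}B\sqrt{\mathcal E}\le\frac{\mathcal E}2+\frac{C^2\tau_1^2\rho^2\omega^6\bar m}{2B^2}.$$

Since $\mathbb E\|\nabla\Phi(\hat x)\|^2\le\mathcal E$, this proves (5). ∎

### B.5 Proofs of Corollary 3.1 and Proposition 3.1

For the corollary, note that $\tau_0,\tau_1=O(b)$, and take $T=\lceil C/\varepsilon\rceil$ with $C$ large. The choice $B=\lceil C(\omega b/\varepsilon+\omega^2)\rceil$ gives the second bound. For the first, take $B=\lceil C(ab/\varepsilon+\Gamma)\rceil$. Then $\Delta\le\omega^4\bar m/T+1$ and $b\omega^4\bar m/(BT)\le1/T$, so the right side of (5) is at most $\varepsilon$. ∎

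For the proposition, let $\varsigma_i$ be the eigenvalues of $\Sigma$ and put $h=\operatorname{tr}\Sigma^{1/2}$. Give $A^\star$ the same eigenvectors, with eigenvalues $\lambda_i$ equal to $h/(r\sqrt{\varsigma_i})$ clipped to $[1,\omega]$. Then

$$\sum_i\lambda_i^{-1}\le r+m/\omega\le2r,\qquad\sum_i\lambda_i\varsigma_i\le1+h^2/r.$$

Next, every singular value in stratum $p+1$ is at most the mean of those in stratum $p$. Thus $\|Z_{(p+1)}\|\le\|Z_{(p)}\|_*/\sqrt r$, which gives $\Lambda(Z)\le\|Z\|+\|Z\|_*/\sqrt r$. Squaring gives the bound on $b$. ∎

## C Complete Proof of Theorem 3.2

In this appendix $C$ and all implied constants are absolute, and derivatives are measured in operator norm.

### C.1 A Chain of Hidden Matrices

Fix a smooth $\psi$ with $\psi(u)=u$ on $[-2,2]$, $|\psi|\le3$, $|\psi'|\le1$, and $\psi'$ compactly supported. Put $\phi=3+\psi$. Fix a smooth nonincreasing $\kappa$ that equals $1$ on $(-\infty,1/4]$ and $0$ on $[1,\infty)$.

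Let $U_1,\dots,U_N\in\mathbb R^{m\times n}$ have unit norm, and let $x=(x_j)$ and $v=(v_j)$ have $N$ blocks of this shape. Put $\theta_0=1$ and, for $1\le j\le N$,

$$\theta_j=\kappa(16\|x_j-U_j\|^2),\qquad\vartheta_j=\kappa(4\|x_j-U_j\|^2),\qquad\chi_j=\theta_{j-1}\,\kappa\Big(2\sum_{i\ge j}\vartheta_i\Big).$$

Define

$$F(x)=\tfrac12\|x\|^2-\sum_{j}\theta_{j-1}\phi(\langle U_j,x_j\rangle),\qquad F_1(x,v)=\sum_j\chi_j(x)\phi(\langle U_j,v_j\rangle),$$

and $F_0(x)=F(x)+F_1(x,x)$. *Truncation at level $j$* replaces $\theta_i$ and $\vartheta_i$ by zero for all $i\ge j$.

**Lemma C.1.**

*(a) The $\chi_j$ have disjoint closed supports, and $0\le F_1\le6$. The derivatives of $\chi_j$ and $F_1$ up to order three, and the Hessians of $F$ and $F_0$, are bounded by $C$.*

*(b) If $\|x_N-U_N\|>1/2$, then $\|\nabla F(x)\|\ge1/8$.*

*(c) If $\|x_i-U_i\|>1/2$ for all $i\ge j$, truncation at level $j$ changes nothing near $x$. After truncation, $\chi_i=0$ for $i>j$, and $F_0,\chi_1,\dots,\chi_j$ involve only $U_1,\dots,U_{j-1}$.*

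*Proof.* (a) On the support of $\chi_j$ we have $\sum_{i\ge j}\vartheta_i\le1/2$. On the support of $\chi_{j'}$ with $j'>j$ we have $\vartheta_{j'-1}=1$. So the supports are disjoint.

The second and third derivatives of $\sum_{i\ge j}\vartheta_i$ are block diagonal with bounded blocks. A nonnegative function with bounded Hessian satisfies $\|\nabla\vartheta_i\|^2\le C\vartheta_i$, so the gradient of this sum is bounded on the support of $\chi_j$. The chain rule bounds the derivatives of $\chi_j$, and disjointness extends the bounds to $F_1$. The Hessian of $F$ is block tridiagonal with bounded blocks.

(b) Take the first $j$ with $\|x_j-U_j\|>1/8$. Then $\theta_{j-1}=1$. Since $\kappa'\le0\le\phi$,

$$\nabla_{x_j}F=x_j-\phi'(\langle U_j,x_j\rangle)U_j+k(x_j-U_j)$$

for some $k\ge0$, and $k=0$ if $\|x_j-U_j\|>1/4$. If $|\langle U_j,x_j\rangle|\le2$, this vector is $(1+k)(x_j-U_j)$. Otherwise $\|x_j\|>2$ and $k=0$, so its norm exceeds $1$.

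(c) Near such an $x$, the replaced functions already vanish. After truncation, $\chi_i=\theta_{i-1}$ for every $i\ge j$, so those summands cancel in $F_0$. ∎

### C.2 The Bilevel Instance

Let $\lambda^2=800\varepsilon$ and $N=\lceil\lambda^{-2}\rceil$. By the choice of $c$, we may take $\lambda^2\omega$ below any fixed absolute constant. Let $\mathcal S\subset\mathbb R^m$ have dimension $s=ar$, with projector $\Pi$. Let $E\in\mathbb R^{m\times n}$ have unit norm, rank at most $br$, and columns in $\mathcal S$.

The lower variable is the matrix $Y=[w,v_1,\dots,v_N]$. We identify $E$ with its copy in block $w$, and $U_j$ with its copy in block $v_j$. With $z=\langle E,w\rangle/\lambda$, put

$$\begin{aligned}
\ell_f=f&=\lambda^2F_0(x/\lambda)+\langle E,w\rangle,\\
h_j(Y)&=\lambda^3\psi(z)\,\phi(\langle U_j,v_j\rangle/\lambda),\\
\ell_g&=\tfrac12\|v-x\|^2+\tfrac12\|w\|^2+\sum_j\chi_j(x/\lambda)\big(h_j(Y)+\zeta_j(Y)\big).
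\end{aligned}\tag{10}$$

The $\zeta_j$ are independent centered random functions, defined as follows. Let $\mathcal Y_j$ consist of the matrices supported on blocks $w,v_j$ with columns in $\mathcal S$. It has dimension $d=2sn$, and we call its projector $\Pi_j$. In orthonormal coordinates on $\mathcal Y_j$, set

$$G_j(y)=d^{-1/2}e^{-\|y\|^2/2}\sum_{\mathbf k\in\mathbb N_0^d}\eta_{j,\mathbf k}\frac{y^{\mathbf k}}{\sqrt{\mathbf k!}},\qquad\zeta_j(Y)=G_j(\Pi_jY)+\lambda^2(\eta_j^{\rm c}\cos z+\eta_j^{\rm s}\sin z),$$

where all $\eta$'s are independent standard normals.

The field $G_j$ is the Bargmann–Fock field. It is smooth, and it is stationary because its covariance is $d^{-1}e^{-\|y-y'\|^2/2}$. Reading off its derivatives at $0$ shows that, at every point and jointly in law,

$$\nabla\zeta_j=d^{-1/2}\mathsf g+\lambda\eta'E,\qquad\nabla^2\zeta_j=d^{-1/2}(\mathsf G+\eta''\Pi_j)+\eta\,E\otimes E.\tag{11}$$

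Here $\mathsf g$ is standard normal on $\mathcal Y_j$, and $\mathsf G$ is a symmetric operator on $\mathcal Y_j$ with density proportional to $e^{-\|\mathsf G\|_F^2/4}$. The scalars $\eta,\eta',\eta''$ are standard normal, and all five objects are independent.

**Lemma C.2.** *If $d\ge\lambda^{-2}$, this problem lies in $\mathcal P(a,b)$. Moreover, $\|\nabla\Phi(x)\|\ge\lambda/10$ whenever $\|x_N/\lambda-U_N\|>1/2$.*

*Proof.* The nonquadratic part of $g$ is $\lambda^3\psi(z)F_1(x/\lambda,v/\lambda)$. Its derivatives of order $k\le3$ are $O(\lambda^{3-k})$. With Lemma C.1(a) and $\nabla_Yf=E$, this gives the smoothness and strong convexity conditions. The optimality condition and implicit differentiation then give

$$Y^\star(x)=[0,x]+O(\lambda^2),\qquad Dv^\star(x)=I+O(\lambda),\qquad Z^\star(x)=E+O(\lambda).$$

At $Y^\star$ we have $|z|\le2$, so $\psi'(z)=1$ and $w^\star=-\lambda^2F_1(x/\lambda,v^\star/\lambda)E$. Therefore

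$$\Phi(x)=\lambda^2\big[F_0(x/\lambda)-F_1(x/\lambda,v^\star(x)/\lambda)\big].$$

It follows that $\Phi(0)-\Phi^\star\le6\lambda^2(N+1)\le C$. Differentiating, and using $v^\star/\lambda=x/\lambda+O(\lambda)$, gives $\nabla\Phi(x)=\lambda\nabla F(x/\lambda)+O(\lambda^2)$. Lemma C.1(b) now yields the gradient bound.

At most one $\zeta_j$ is active at any point. By (11), the gradient and Hessian noises have bounded variance. The mixed derivative has variance at most $C\lambda^{-2}(d^{-1}+\lambda^2)\le C$ on unit inputs.

The gradient and Hessian noises have columns in $\mathcal S$. So the constant design $a\Pi+\omega(I-\Pi)\in\mathcal D$ shows that $(a,0)$ is admissible. Finally, (4) gives $\Lambda(Z^\star)\le\sqrt b+O(\lambda\sqrt\omega)\le2\sqrt b=B_z\sqrt b$. ∎

### C.3 The Information in One Query

For a query, let $\mathcal R\subset\mathbb R^m$ be a subspace of dimension at most $4r$ that contains the ranges of $P_g,P_i,P_o$ and the Jacobian factor. Suppose that, for every $W\in\mathbb R^{m\times n}$ with columns in $\mathcal R$,

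$$\langle U_j,W\rangle^2\le\nu\|\Pi W\|^2,\qquad\langle E,W\rangle^2\le\nu'\|\Pi W\|^2.\tag{12}$$

**Lemma C.3.** *Answer the query using (10) truncated at level $j$. Define the null answer by also deleting $h_j$. The null law does not depend on $U_j$, and the likelihood ratio $\mathcal L$ of the answer to the null answer satisfies*

$$\mathbb E_{\rm null}\mathcal L^2\le e^{\iota},\qquad\iota:=C\lambda^2\big[1+d\,(\nu+\lambda^2)(\nu+\nu')\big].\tag{13}$$

*Proof.* By Lemma C.1(c), $U_j$ enters only through $h_j$. Let $\mathcal Y_{\mathcal R}$ be the set of lower variables with columns in $\mathcal R$. The $j$th summand of (10) is a function of $x$ times a function of $Y$. Its contribution to all outputs, including the mixed derivative, is therefore determined by the gradient and Hessian of $h_j+\zeta_j$ restricted to $\mathcal Y_{\mathcal R}$.

Put $\mathcal V=\Pi_j\mathcal Y_{\mathcal R}$. By (12), there are $\bar U,\bar E\in\mathcal V$ with $\|\bar U\|^2\le\nu$ and $\|\bar E\|^2\le\nu'$ such that

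$$\langle U_j,W\rangle=\langle\bar U,\Pi_jW\rangle,\qquad\langle E,W\rangle=\langle\bar E,\Pi_jW\rangle\qquad(W\in\mathcal Y_{\mathcal R}).$$

Let $\mathsf g_{\mathcal V},\mathsf G_{\mathcal V}$ be the compressions of $\mathsf g,\mathsf G$ to $\mathcal V$. By (11), the restricted derivatives can be generated, without further knowledge of $U_j$, from the three independent Gaussian observations

$$\begin{gathered}
\mathsf g_{\mathcal V}+\sqrt d\,\lambda^2(\psi'\phi\,\bar E+\psi\phi'\,\bar U),\qquad\qquad\eta+\lambda\psi''\phi,\\
\mathsf G_{\mathcal V}+\sqrt d\,\lambda\big(\psi'\phi'(\bar E\otimes\bar U+\bar U\otimes\bar E)+\psi\phi''\,\bar U\otimes\bar U\big).
\end{gathered}$$

The null answer is generated in the same way with zero shifts. All scalar coefficients are bounded, so the squared Mahalanobis norm of the total shift is at most $\iota$. For a Gaussian shift, the second moment of the likelihood ratio is the exponential of this squared norm. Post-processing cannot increase it, by Jensen's inequality. ∎

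### C.4 From Information to Progress

Fix a subspace $\mathcal U\subset\mathbb R^m$ with orthonormal basis $e_1,\dots,e_k$. Draw the $U_j$ independently as $k^{-1/2}\sum_ie_iu_i^\top$, where $(u_i)$ is a uniform orthonormal $k$-frame in $\mathbb R^n$. For a budget of $K$ queries, take

$$n\ge\max\{2m,\ \omega^2,\ \lambda^{-2},\ 24\log(2(K+1)N)\},\qquad\mathsf I:=kn/12.$$

**Lemma C.4.** *Fix $\mathcal S$, $E$ and a deterministic algorithm. Suppose query $t$ satisfies (13) with a deterministic number $\iota_t$, for all histories and all values of the $U_j$. If $\sum_{t\le K}\iota_t<N\mathsf I$, then $\|\nabla\Phi(\hat x)\|\ge\lambda/10$ with probability at least $1/2$.*

*Proof.* We first bound the chance of guessing $U_j$. Given its predecessors, $u_i$ is uniform on the unit sphere of a subspace of dimension at least $n/2$. On the unit sphere of $\mathbb R^D$ we have $\mathbb Ee^{\langle u,y\rangle}\le e^{\|y\|^2/(2D)}$. Hence $\mathbb Ee^{\langle U_j,X\rangle}\le e^{\|X\|^2/(kn)}$ for every fixed $X$.

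If $\|U_j-X\|\le1/2$, then $X\ne0$ and $\langle U_j,X\rangle\ge\frac{\sqrt3}2\|X\|$. Chernoff's bound gives

$$\sup_X\ \mathbb P(\|U_j-X\|\le1/2)\le e^{-3kn/16}\le e^{-2\mathsf I}.\tag{14}$$

Treat the output as query $K+1$, and assign query $t$ the level

$$j(t)=1+\Big\lfloor\mathsf I^{-1}\sum_{t'<t}\iota_{t'}\Big\rfloor\le N.$$

Consider the run in which query $t$, made at upper point $x^t$, is answered with truncation at level $j(t)$. Call $(t,i)$ a *hit* if $i\ge j(t)$ and $\|x_i^t/\lambda-U_i\|\le1/2$. If there is no hit, Lemma C.1(c) shows that this run coincides with the true run on the same samples. Lemma C.2 then gives the conclusion.

Fix $(t,i)$ with $i\ge j(t)$, and condition on all hidden matrices except $U_i$. Among the answers before query $t$, only those of level $i$ involve $U_i$. By the definition of the levels, their $\iota$'s sum to less than $\mathsf I$. Replace these answers by null answers. In the resulting run $x^t$ is independent of $U_i$, so (14) bounds its hit probability by $e^{-2\mathsf I}$.

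By Lemma C.3 and successive conditioning, the likelihood ratio between the two joint laws of $U_i$ and the transcript has second moment at most $e^{\mathsf I}$. Cauchy–Schwarz bounds the actual hit probability by $(e^{\mathsf I}e^{-2\mathsf I})^{1/2}=e^{-\mathsf I/2}$. A union bound over at most $(K+1)N$ pairs gives at most $1/2$. ∎

### C.5 Proof of Theorem 3.2

**Part (i).** Fix any $\mathcal S$, take $\mathcal U=\mathcal S$, and give $E$ exactly $br$ equal nonzero singular values. For $W$ as in (12), $\Pi W$ has rank at most $4r$. Hence

$$|\langle U_j,W\rangle|\le\|U_j\|_{\rm op}\|\Pi W\|_*\le\sqrt{4/a}\,\|\Pi W\|.$$

So we may take $\nu=4/a$, and likewise $\nu'=4/b$, however the sketches are chosen. Since $b\le a$, $\lambda^2\le1/a$ and $d\ge\omega^2$, every query has $\iota\le C\lambda^2d/(ab)$.

Also $N\mathsf I\ge\lambda^{-2}d/24$. Thus Lemma C.4 applies to every seed whenever $K\le c'ab\lambda^{-4}$, for a small absolute $c'$.

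**Part (ii).** Take $\mathcal U=\mathbb R^m$. Draw $\mathcal S$ uniformly, and draw a uniform unit vector $e\in\mathcal S$. Let $E$ have first column $e$ and all other columns zero, so that $b=1$.

Fix the seed. The subspace $\mathcal R$ of each query is then fixed. Enlarge it to dimension $p=4r$ and let $P$ be an orthonormal basis. Note that $s\ge2p\ge32$.

The matrix $\mathsf K=P^\top\Pi P$ is almost surely invertible. For $W=PV$,

$$\langle U_j,W\rangle=\langle\mathsf K^{-1/2}P^\top U_j,\ \mathsf K^{1/2}V\rangle,\qquad\|\mathsf K^{1/2}V\|=\|\Pi W\|.$$

Because $U_jU_j^\top=I/m$, (12) holds with

$$\nu=\frac{\operatorname{tr}\mathsf K^{-1}}m,\qquad\nu'=\|\operatorname{Proj}_{\Pi\mathcal R}\,e\|^2.$$

Neither number depends on the $U_j$. The variable $\nu'$ has law $\mathrm{Beta}(p/2,(s-p)/2)$, so $\mathbb E\nu'^2=p(p+2)/(s(s+2))\le C/a^2$.

By rotation invariance, we may compute the law of $\nu$ with $\mathcal S$ a coordinate subspace and $\mathcal R$ the range of a standard Gaussian matrix with rows $g_1,\dots,g_m\in\mathbb R^p$. Then

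$$\operatorname{tr}\mathsf K^{-1}=p+\sum_{i>s}g_i^\top\Big(\sum_{l\le s}g_lg_l^\top\Big)^{-1}g_i.$$

By Hotelling's identity, each summand is distributed as a ratio of independent chi-square variables with $p$ and $s-p+1$ degrees of freedom. Its second moment is

$$\frac{p(p+2)}{(s-p-1)(s-p-3)}\le\frac C{a^2}.$$

Minkowski's inequality gives $\mathbb E\nu^2\le C/a^2$. By Cauchy–Schwarz, (13) then yields $\mathbb E\iota_t\le C\lambda^2d/a^2$.

This time $N\mathsf I\ge\lambda^{-2}d\,\omega/(24a)$. If $K\le c'a\omega\lambda^{-4}$, Markov's inequality gives $\sum_t\iota_t<N\mathsf I$ with probability at least $1/2$ over $(\mathcal S,e)$. Given the seed and $(\mathcal S,e)$, the $\iota_t$ are deterministic, so Lemma C.4 applies on this event.

**Completion of both parts.** In each case, $\|\nabla\Phi(\hat x)\|\ge\lambda/10$ with probability at least $1/4$. Averaged over the random instance,

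$$\mathbb E\|\nabla\Phi(\hat x)\|^2\ge\lambda^2/400=2\varepsilon.$$

Some fixed instance therefore has $\mathbb E\|\nabla\Phi(\hat x)\|^2>\varepsilon$, and it lies in the stated class by Lemma C.2. Since $\lambda^{-4}=(800\varepsilon)^{-2}$, both query bounds follow. ∎
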